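# The exact convergence rate of the posterior density under log-concave priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian density estimation when the density is linear in its parameters and the prior is log-concave. A Gaussian orthogonal polynomial series conditioned to be nonnegative is the leading example. For every such prior, every true density and every sample size, we bound the posterior Hellinger risk from above and below by one deterministic function, with universal constants. The function depends only on the prior mass of Hellinger balls. No positive lower bound, Kullback–Leibler condition, entropy bound or sieve condition is needed. For a fixed prior, the Hellinger prior mass condition is therefore necessary and sufficient for convergence at a polynomial nonparametric rate. We deduce an oracle inequality without logarithmic factors for polynomial priors under any weight. For Gaussian Chebyshev series we compute the rate at every Sobolev density: with the usual scaling, it is $n^{-p/(2p+1)}$ if and only if $\int g_0^{-1/(2p)}w\,dx<\infty$. We also prove that log-concave priors cannot adapt to smoothness.

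## 1. Introduction

Let $\mathbf Y^n=(Y_1,\dots,Y_n)$ be an independent sample from a density $g_0$. A central problem of Bayesian nonparametrics is to read off from the prior how fast the posterior approaches $g_0$. Following Schwartz (1965), Ghosal, Ghosh and van der Vaart (2000) and Shen and Wasserman (2001) gave a sufficient set of three conditions. The prior must charge Kullback–Leibler (KL) neighborhoods of $g_0$, it must be concentrated on a sieve, and the sieve must have small entropy. For general priors some control of complexity is indispensable (Barron, Schervish and Wasserman, 1999), and KL neighborhoods cannot be replaced by Hellinger balls (Birgé, 2015; Baraud and Birgé, 2020).

Series priors enforce positivity in one of three ways. The series may be exponentiated (van der Vaart and van Zanten, 2008), squared (Norets and Petterson, 2026), or used as the density itself, with its coefficients restricted to a convex set. Luo and Luo (2026) take the third route with weighted orthogonal polynomials, and ask what survives when $g_0$ has no positive lower bound. The KL divergence is then no longer controlled by the natural norms. They propose to lift the densities by a small amount, and they retain all three conditions, with a stronger requirement on the prior mass.

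Other work weakens the conditions by changing the procedure. Tempering the likelihood removes the entropy condition (Zhang, 2006; Bhattacharya, Pati and Yang, 2019). Replacing the likelihood by robust tests allows Hellinger balls in place of KL neighborhoods (Baraud and Birgé, 2020; Baraud, 2024). These are upper bounds for modified posteriors. Matching lower bounds for the ordinary posterior are known for particular priors (Castillo, 2008).

In this paper we show that the linear parametrization permits a complete answer for the ordinary posterior. Let the prior $\Pi$ be log-concave as a law on densities, let $d_H$ be the Hellinger distance, and put
$$
r(t)=\frac{\int d_H^2(g,g_0)\,e^{-t d_H^2(g,g_0)}\,d\Pi(g)}{\int e^{-t d_H^2(g,g_0)}\,d\Pi(g)} .
$$
Our main result, Theorem 3.1, states that
$$
\tfrac13\,r(C_0n)\le \mathbb E_0\int d_H^2(g,g_0)\,d\Pi(g\mid\mathbf Y^n)\le C\,r(c_0n)
$$
with universal constants, on any sample space and for any $g_0$ under which Bayes' formula is defined. The lower bound also holds in probability. There are three main consequences.

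1. The three classical conditions reduce to a single condition on Hellinger balls, and this condition is also necessary; see Corollary 3.2.
2. Polynomial priors satisfy an oracle inequality without logarithmic loss, for every weight and domain; see Theorem 4.1 and Corollary 4.2. This holds even when every density in the model is at infinite KL divergence from $g_0$.
3. The effect of the zeros of $g_0$ on a Gaussian series prior can be computed exactly; see Theorem 4.3.

In addition, Theorem 4.4 shows that the adaptive priors asked for by Luo and Luo cannot be log-concave.

The proof draws on several known ideas. The comparison of a density with a midpoint comes from the theory of maximum likelihood on convex models (van de Geer, 2000). The Prékopa–Leindler inequality is used in the manner of Maurey (1991) and Bobkov and Ledoux (2000). The measure defining $r$ is a localized prior in the sense of Catoni (2007). The lifting of Luo and Luo reappears inside the proof, with $g_0$ in place of the constant density; none of their theorems is used. Entropy is replaced by a leave-one-out argument, a device familiar from Bousquet and Elisseeff (2002) and Watanabe (2010). It works here because one observation multiplies a log-concave measure by an affine function, which changes the relevant moments only by constant factors. In form, Theorem 3.1 resembles the characterization of convex least squares in Gaussian noise by Chatterjee (2014).

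Section 2 fixes notation. Section 3 proves the convergence theorem, and Section 4 applies it to polynomial priors. Section 5 gives two examples and Section 6 discusses limitations. The Gaussian estimates needed in Section 4 are proved in the Appendix.

## 2. Notations and Preliminaries

Densities are finite-valued and taken with respect to a $\sigma$-finite measure $\mu$ on $(\mathcal X,\mathcal F)$. We write $P_0=g_0\mu$ and
$$
d_H^2(g_1,g_2)=\int(\sqrt{g_1}-\sqrt{g_2})^2d\mu,\qquad \Delta(g)=d_H^2(g,g_0).
$$
The function $\Delta$ is convex. The closed Hellinger ball is $B(g,\varepsilon)$, and $\rho[f]$ denotes $\int f\,d\rho$. Unless stated otherwise, $c,C$ are positive universal constants that may change from line to line.

**Definition 2.1 (log-concave prior).** Let $\Omega$ be a convex Borel subset of a separable Fréchet space, such as $\mathbb R^k$, $\mathbb R^{\mathbb N}$ or $C[-1,1]$. Let $g(x|\eta)$ be jointly measurable, a density in $x$, and affine in $\eta\in\Omega$. A probability measure $\Pi$ on $\Omega$ is *log-concave* if
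$$
\Pi((1-s)A+sA')\ge\Pi(A)^{1-s}\Pi(A')^s
$$
for all Borel sets $A,A'\subset\Omega$ and $0<s<1$. We write $g$ for $g(\cdot|\eta)$.

Examples are Gaussian, Laplace and uniform series conditioned on nonnegativity or on further convex constraints. So are mixtures of fixed densities with Dirichlet weights whose parameters are at least one. The prior may depend on $n$.

We use two standard properties of a log-concave probability measure $\rho$.

**(P1)** If nonnegative measurable functions satisfy $f((1-s)\eta+s\eta')\ge f_1(\eta)^{1-s}f_2(\eta')^s$ for all $\eta,\eta'$, then $\rho[f]\ge\rho[f_1]^{1-s}\rho[f_2]^s$. This follows from the Prékopa–Leindler inequality on the line, applied to $u\mapsto e^u\rho(f>e^u)$ and its two analogues. In particular, $e^{-V}\rho$ is log-concave after normalization whenever $V:\Omega\to(-\infty,\infty]$ is convex and Borel.

**(P2)** A real Borel affine function $D$ is either almost surely constant or has a log-concave density (Borell, 1974). If $\sigma=\|D\|_{L_2(\rho)}>0$, then $D$ has all moments and
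$$
\|D\|_{L_4(\rho)}\le C\sigma,\qquad \rho(|D|\le s\sigma)\le Cs\quad(s>0).
$$
These are the degree-one inequalities of Carbery and Wright (2001). The second implies $\sigma\le C\rho[|D|]$.

Throughout, we assume that $\Pi[g(x)]>0$ for $P_0$-almost every $x$. By (P2), this is exactly the condition for Bayes' formula to be defined almost surely. It holds automatically if $\Pi$ charges every Hellinger ball around $g_0$. Put
$$
x_i(g)=\frac{g(Y_i)}{g_0(Y_i)},\qquad L=\prod_{i=1}^nx_i,\qquad d\Pi_n=\frac{L\,d\Pi}{\Pi[L]} .
$$
By (P1), the posterior $\Pi_n$ is log-concave.

**Definition 2.2 (posterior risk and convergence rate).** Let $\hat R=\Pi_n[\Delta]$. The *posterior risk* is $R_n=R_n(g_0)=\mathbb E_0\hat R$. A sequence $\varepsilon_n$ is a *convergence rate* if $\mathbb E_0\Pi_n(\Delta>M_n\varepsilon_n^2)\to0$ for every $M_n\to\infty$. It is the *exact* rate if also $\mathbb E_0\Pi_n(\Delta\le\varepsilon_n^2/M_n)\to0$ for every such sequence.

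By convexity, $R_n$ also bounds the squared Hellinger risk of the posterior mean.

**Definition 2.3 (rate function).** For $t\ge0$ let
$$
Z_t=\Pi[e^{-t\Delta}],\qquad d\nu_t=Z_t^{-1}e^{-t\Delta}d\Pi,\qquad r(t)=\nu_t[\Delta].
$$

The measure $\nu_t$ is log-concave and does not depend on the data. The function $r$ is nonincreasing, and $-\log Z_t=\int_0^tr(u)\,du$.

We shall work with a truncated likelihood ratio. Let $m(u)=\min(u,2)-1$ for $u\ge0$. Let $\omega_x(u)=\min\{u^2/g_0(x),u\}$, read as $u$ when $g_0(x)=0$. Separating the cases $g\le2g_0$ and $g>2g_0$ gives, pointwise,
$$
(\sqrt g-\sqrt{g_0})^2\le\omega_x(|g-g_0|)\le6(\sqrt g-\sqrt{g_0})^2. \tag{2.1}
$$
For $m=m(g/g_0)$ we have $P_0[m]=-\int(g-2g_0)_+d\mu$ and $P_0[m^2-m]=\int\omega_x(|g-g_0|)\,d\mu$. Hence
$$
P_0[m]\le0,\qquad \Delta(g)\le P_0[m^2]-P_0[m]\le6\Delta(g). \tag{2.2}
$$

**Lemma 2.4.** *For every log-concave $\rho$ and every event $A$,*
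$$
\rho[\Delta^2]\le C\rho[\Delta]^2,\qquad \rho[\Delta1_A]\ge c\,\rho(A)^3\rho[\Delta].
$$
*In particular, if $\rho[\Delta]>0$, then $\rho(\Delta\le s\rho[\Delta])\le C\sqrt s$ for all $s>0$.*

*Proof.* Fix $x$, and let $D=g(x)-g_0(x)$ and $\sigma=\|D\|_{L_2(\rho)}$. The function $\omega_x$ is increasing, and $\omega_x(\lambda u)/\omega_x(u)$ lies between $\lambda$ and $\lambda^2$. Thus (P2) gives $\|\omega_x(|D|)\|_{L_2(\rho)}\le C\omega_x(\sigma)$.

Also by (P2), $|D|\ge c\rho(A)\sigma$ on a subset of $A$ of measure at least $\rho(A)/2$. Therefore $\rho[\omega_x(|D|)1_A]\ge c\rho(A)^3\omega_x(\sigma)$. Integrating both bounds in $x$, with Minkowski's inequality and (2.1), proves the first two assertions. For the third, take $A=\{\Delta\le s\rho[\Delta]\}$. ∎

## 3. Convergence Theorems

We now state the main result.

**Theorem 3.1.** *There are universal constants $c_0,C_0,C>0$ such that, for every log-concave prior, every $g_0$ and every $n\ge1$,*
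$$
\tfrac13\,r(C_0n)\le R_n\le C\,r(c_0n). \tag{3.1}
$$
*Moreover, for every $s>0$,*
$$
\mathbb E_0\Pi_n\big(\Delta<s\,r(C_0n)\big)\le C\sqrt s. \tag{3.2}
$$
*In particular, $\sqrt{r(n)}$ is the exact rate whenever it is positive and $r(c_0n)=O(r(C_0n))$.*

In terms of prior mass, the theorem reads as follows.

**Corollary 3.2.** *Let $\Pi$ be log-concave.*

*(a) For every $\varepsilon>0$,*
$$
R_n\le C\Big\{\varepsilon^2+\frac1n\log\frac1{\Pi(B(g_0,\varepsilon))}\Big\}.
$$

*(b) If a density $g_1$ and a radius $\varepsilon$ satisfy $0<\Pi(B(g_1,2\varepsilon))\le e^{c_0n\varepsilon^2/8}\,\Pi(B(g_1,\varepsilon))$, then*
$$
R_n\le C\{d_H^2(g_0,g_1)+\varepsilon^2+1/n\}.
$$

*(c) Suppose that $\Pi$ does not depend on $n$. Then $R_n\to0$ if and only if $\Pi$ charges every Hellinger ball around $g_0$. For $0<\gamma<1/2$, the sequence $\varepsilon_n=n^{-\gamma}$ is a convergence rate if and only if*
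$$
\Pi(B(g_0,\varepsilon_n))\ge e^{-Kn\varepsilon_n^2}\quad\text{for some $K$ and all large $n$.}
$$

**Remark 3.3.** Log-concavity cannot be dropped. On three points, take $g_0=(1-n^{-1/2},n^{-1/2},0)$, and give mass $1/2$ to each of $(1,0,0)$ and $(1/3,1/3,1/3)$. Then $r(c_0n)=O(n^{-1/2})$. But the posterior sits on the uniform density as soon as the second point is observed.

The proofs are given after three lemmas.

### 3.1 Inequalities for a log-concave posterior

Let $\Pi^{(i)}$ be the posterior given all observations except $Y_i$. Put
$$
m_i=m(x_i),\qquad s_i^2=\Pi^{(i)}[m_i^2],\qquad \hat R_i=\Pi^{(i)}[\Delta].
$$

**Lemma 3.4 (deleting one observation).** *Almost surely,*
$$
cs_i^2\le\Pi_n[m_i^2]\le Cs_i^2,\qquad \big|\Pi_n[m_i]-\Pi^{(i)}[m_i]\big|\le Cs_i^2, \tag{3.3}
$$
$$
c\hat R_i\le\hat R\le C\hat R_i,\qquad |\hat R-\hat R_i|\le Cs_i\hat R_i. \tag{3.4}
$$

*Proof.* Norms and probabilities refer to the log-concave measure $\Pi^{(i)}$. The density $\zeta=d\Pi_n/d\Pi^{(i)}=x_i/\Pi^{(i)}[x_i]$ is affine and nonnegative, with mean one. By (P2), $\|\zeta\|_2\le C$, and $\zeta\ge c$ with probability at least $3/4$.

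Let $\sigma=\|x_i-1\|_2$. Since $|m_i|=\min(|x_i-1|,1)$, property (P2) gives $\|m_i\|_4\le C\min(\sigma,1)$. It also gives $|m_i|\ge c\min(\sigma,1)$ with probability at least $3/4$. So $s_i$ is comparable to $\min(\sigma,1)$. Intersecting the two events yields $\Pi^{(i)}[\zeta m_i^2]\ge cs_i^2$, and Cauchy–Schwarz yields $\Pi^{(i)}[\zeta m_i^2]\le Cs_i^2$.

If $\sigma\le1/2$, then $\Pi^{(i)}[x_i]\ge1/2$ and $\|\zeta-1\|_2\le2\sigma$. Otherwise $s_i\ge c$. In both cases $\|\zeta-1\|_2\le Cs_i$, so
$$
|\Pi_n[f]-\Pi^{(i)}[f]|\le Cs_i\|f\|_2 .
$$
Taking $f=m_i$ completes (3.3). Taking $f=\Delta$ and using Lemma 2.4 gives both upper bounds in (3.4). Finally, Lemma 2.4 with $A=\{\zeta\ge c\}$ gives $\hat R\ge c\hat R_i$. ∎

**Lemma 3.5 (midpoint inequality).** *Let $\phi,\psi$ be continuous on $[0,\infty)$, with $\psi$ bounded and $|\phi|$ of at most linear growth. Suppose that*
$$
2\log\frac{x+y}{2x}\ge\phi(x)-\psi(y)\qquad(x>0,\ y\ge0). \tag{3.5}
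$$
*Then, almost surely, for every $t\ge0$,*
$$
\mathrm{KL}(\Pi_n\|\nu_t)+\sum_i\Pi_n[\phi(x_i)]\le t(\hat R-r(t))+\sum_i\nu_t[\psi(x_i)]. \tag{3.6}
$$

*Proof.* Put $f_1=L^2e^{\sum\phi(x_i)}$ and $f_2=e^{-\sum\psi(x_i)}$. By (3.5), $L((g+g')/2)^2\ge f_1(g)f_2(g')$ for all $g,g'$. So (P1) gives $\Pi[L]^2\ge\Pi[f_1]\Pi[f_2]$, that is,
$$
\log\Pi_n\Big[\frac{d\Pi_n}{d\Pi}\,e^{\sum\phi(x_i)}\Big]\le-\log\nu_t\Big[\frac{d\Pi}{d\nu_t}\,e^{-\sum\psi(x_i)}\Big].
$$
Jensen's inequality on each side yields
$$
\mathrm{KL}(\Pi_n\|\Pi)+\sum_i\Pi_n[\phi(x_i)]\le\mathrm{KL}(\nu_t\|\Pi)+\sum_i\nu_t[\psi(x_i)].
$$
All terms are finite, since the $x_i$ have all moments under $\Pi$. It remains to substitute
$$
\mathrm{KL}(\Pi_n\|\Pi)=\mathrm{KL}(\Pi_n\|\nu_t)-t\hat R-\log Z_t,\qquad \mathrm{KL}(\nu_t\|\Pi)=-tr(t)-\log Z_t. \qquad∎
$$

The left side of (3.5) is at least $-\log4$. This is why $\psi$ can be bounded, and why no KL neighborhood of $g_0$ will appear.

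**Lemma 3.6.** *Let $0<\delta\le1/8$ and $K_\delta=8+4\log(4/\delta)$. Both of the following pairs satisfy (3.5):*
$$
\phi(x)=\tfrac1{64}m(x)^2-\delta m(x)-\log\big((1-\delta)x+\delta\big),\qquad \psi=K_\delta m^2-m; \tag{3.7}
$$
$$
\phi=-m-16m^2,\qquad \psi=16m^2-m. \tag{3.8}
$$

*Proof.* For (3.7), put $S=2\log\frac{x+y}{2x}+\log((1-\delta)x+\delta)$. We must show that
$$
S\ge\tfrac1{64}m(x)^2-\delta m(x)+m(y)-K_\delta m(y)^2 .
$$
If $|y-1|>1/2$, the right side is at most $2-K_\delta/4=\log(\delta/4)\le S$.

If $|y-1|\le1/2$, put $z=(x-y)/(x+y)$ and write
$$
S=\log y-\log(1-z^2)+\log(1-\delta+\delta/x).
$$
The first term is at least $m(y)-m(y)^2$. Since $|z|\ge|m(x)-m(y)|/4$, the second is at least $z^2\ge m(x)^2/32-m(y)^2/16$. For $x\le2$, concavity bounds the third from below by $-\delta\log x\ge-\delta m(x)$. For $x>2$, the third is at least $\log(1-\delta)\ge-\delta m(x)-m(x)^2/64$. Adding the three bounds proves the claim.

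For (3.8), suppose first that $x,y\in[1/2,3/2]$. Then the left side of (3.5) is at least $\log y-\log x\ge m(y)-m(y)^2-m(x)$. In all other cases $\phi(x)-\psi(y)\le2-4<-\log4$. ∎

### 3.2 The upper bound

*Proof of the second inequality in (3.1).* Consider the lifted likelihood
$$
\tilde L=\prod_i\big((1-\delta)x_i+\delta\big).
$$
For every $g$ we have $\mathbb E_0\tilde L\le1$. Since $\nu_t$ does not depend on the data, $\mathbb E_0\log\nu_t[\tilde L]\le0$. The variational formula for relative entropy gives
$$
\mathrm{KL}(\Pi_n\|\nu_t)-\Pi_n[\log\tilde L]\ge-\log\nu_t[\tilde L].
$$
Insert this in (3.6) with the pair (3.7), and take expectations. By (2.2), $\mathbb E_0\nu_t[\psi(x_i)]\le6K_\delta r(t)$. Hence
$$
\sum_i\mathbb E_0\Pi_n\big[\tfrac1{64}m_i^2-\delta m_i\big]\le tR_n+6K_\delta\,n\,r(t). \tag{3.9}
$$

By (3.3), we can fix a universal $\delta$ so small that
$$
\Pi_n\big[\tfrac1{64}m_i^2-\delta m_i\big]\ge\big(\tfrac c{64}-C\delta\big)s_i^2-\delta\,\Pi^{(i)}[m_i]\ge\delta\,\Pi^{(i)}[m_i^2-m_i].
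$$
The measure $\Pi^{(i)}$ does not depend on $Y_i$. By (2.2), the expectation of the last expression over $Y_i$ is at least $\delta\hat R_i$. By (3.4), the left side of (3.9) is therefore at least $2c_0nR_n$ for a universal $c_0>0$. Taking $t=c_0n$ gives $R_n\le(6K_\delta/c_0)\,r(c_0n)$. ∎

### 3.3 The lower bound

*Proof of the first inequality in (3.1) and of (3.2).* Write $r=r(t)$, which we may assume positive, and put $v_i^2=\nu_t[m_i^2]$. Use (3.6) with the pair (3.8), drop the relative entropy, and apply (3.3). This gives
$$
t(r-\hat R)\le\sum_i\big\{\Pi^{(i)}[m_i]-\nu_t[m_i]+C(s_i^2+v_i^2)\big\}. \tag{3.10}
$$

To obtain a bound in probability, we weight this inequality before taking expectations. For $\beta>0$, let $\chi=(\hat R+\beta)^{-1}$ and $\chi_i=(\hat R_i+\beta)^{-1}$. By (3.4), these two quantities are comparable and $|\chi-\chi_i|\le Cs_i\chi_i$. Also $|\Pi^{(i)}[m_i]-\nu_t[m_i]|\le s_i+v_i$. Multiplying (3.10) by $\chi$ therefore yields
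$$
t(r\chi-1)\le\sum_i\chi_i\big\{\Pi^{(i)}[m_i]-\nu_t[m_i]+C(s_i^2+v_i^2)\big\}.
$$
The weight $\chi_i$ does not depend on $Y_i$. By (2.2), the expectation of the $i$th term over $Y_i$ is at most $C\chi_i(\hat R_i+r)\le C_1(1+r\chi)$, with $C_1$ universal. Thus
$$
t(r\,\mathbb E_0\chi-1)\le C_1n(1+r\,\mathbb E_0\chi).
$$
Take $C_0=2C_1$ and $t=C_0n$, and let $\beta\downarrow0$. We obtain
$$
\mathbb E_0\big[r(C_0n)/\hat R\big]\le3 .
$$
Jensen's inequality gives $R_n\ge r(C_0n)/3$. Lemma 2.4 gives $\Pi_n(\Delta\le sr)\le C(sr/\hat R)^{1/2}$, and taking expectations proves (3.2). This completes the proof of Theorem 3.1. ∎

*Proof of Corollary 3.2.* (a) We have $tr(t)\le-\log Z_t\le t\varepsilon^2-\log\Pi(B(g_0,\varepsilon))$.

(b) Let $t=c_0n$, $D=d_H(g_0,g_1)$ and $F(u)=\log\Pi(d_H^2(g,g_1)\le u)$. Since $d_H^2(\cdot,g_1)$ is convex, $F$ is concave and nondecreasing. The assumption then gives $F(u)\le F(\varepsilon^2)+t(\varepsilon^2+u)/8$ for all $u\ge0$. By the triangle inequality,
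$$
Z_{t/2}\le e^{tD^2/2}\,\frac t4\int_0^\infty e^{F(u)-tu/4}du\le2e^{F(\varepsilon^2)+t(D^2+\varepsilon^2)},\qquad Z_t\ge e^{F(\varepsilon^2)-2t(D^2+\varepsilon^2)}.
$$
Now use $r(t)\le(2/t)\log(Z_{t/2}/Z_t)$.

(c) Both sufficiency statements follow from (a). If a ball has prior mass zero, it has posterior mass zero, which proves the first necessity statement.

If $n^{-\gamma}$ is a convergence rate, then $\mathbb E_0\Pi_n(\Delta<Mn^{-2\gamma})\ge1/2$ for some $M$ and all large $n$. By (3.2), $r(t)=O(t^{-2\gamma})$, and so $-\log Z_t=O(t^{1-2\gamma})$. Markov's inequality under $\nu_t$ gives $\Pi(\Delta\le2r(t))\ge Z_t/2$. Take $t=K'n$, with $K'$ so large that $2r(t)\le n^{-2\gamma}$. ∎

## 4. Construction of Sieve Priors

We begin with an arbitrary finite-dimensional convex model.

**Theorem 4.1.** *Let $\Omega\subset\mathbb R^k$ be convex with nonempty interior. Let $\Pi$ have Lebesgue density proportional to $e^{-U}$ on $\Omega$, where $U\ge0$ is convex. Then*
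$$
R_n\le C\inf_{\eta\in\Omega}\Big\{d_H^2\big(g(\cdot|\eta),g_0\big)+\frac{k+U(\eta)}n\Big\}.
$$

*Proof.* The function $V=U+t\Delta$ is convex. Contracting $\Omega$ towards a point $\eta$ by the factor $1-s$ gives
$$
\int_\Omega e^{-V}\ge(1-s)^k\int_\Omega e^{-(1-s)V-sV(\eta)} .
$$
By Jensen's inequality, $s(\nu_t[V]-V(\eta))\le-k\log(1-s)$. Letting $s\to0$ gives the classical bound $\nu_t[V]\le V(\eta)+k$. Since $tr(t)\le\nu_t[V]$, Theorem 3.1 applies. ∎

Thus the flat prior on any compact convex $k$-dimensional model has risk of order at most $k/n$ plus the squared Hellinger approximation error. For comparison, the general VC bounds for $\rho$-estimators carry a logarithmic factor (Baraud and Birgé, 2018). Compton et al. (2026) obtain optimal bounds for estimating mixtures of finitely many known densities with unbounded ratios.

Now let $d\mu=w\,dx$ be a probability measure with all moments on an interval $I$, bounded or not. Let $q_0=1,q_1,\dots$ be its orthonormal polynomials, and put
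$$
\Omega_k=\Big\{\eta\in\mathbb R^{2k}:\ g(x|\eta)=1+\sum_{j=1}^{2k}\eta_jq_j(x)\ge0\text{ on }I\Big\}.
$$
This set is convex and compact. It has an interior point, given by the density proportional to $1+x^{2k}$. For independent $N(0,\sigma_j^2)$ coefficients conditioned on $\Omega_k$, Theorem 4.1 holds with $U=\sum\eta_j^2/(2\sigma_j^2)$. The probability of the conditioning event does not enter. For the flat prior we obtain the following.

**Corollary 4.2.** *Let $e_k$ be the $L_{2,w}$-distance from $\sqrt{g_0}$ to the polynomials of degree at most $k$. For every weight and every $g_0$, the uniform prior on $\Omega_k$ satisfies*
$$
R_n\le C(e_k^2+k/n).
$$
*In particular, if $e_k=O(k^{-p})$ and $k\asymp n^{1/(2p+1)}$, then $n^{-p/(2p+1)}$ is a convergence rate.*

*Proof.* Let $Q$ be the projection of $\sqrt{g_0}$, normalized in $L_{2,w}$. Then $Q^2$ belongs to the model, and $d_H^2(Q^2,g_0)\le2-2(1-e_k^2)^{1/2}\le2e_k^2$. ∎

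We next evaluate the rate function for an infinite series. Take $I=[-1,1]$ and the Chebyshev weight $w(x)=1/(\pi\sqrt{1-x^2})$, so that $q_j(\cos\vartheta)=\sqrt2\cos j\vartheta$ for $j\ge1$. For an integer $p\ge1$, a scale $\tau=\tau_n$ and independent standard normal variables $\xi_j$, let
$$
W=\tau\sum_{j\ge1}j^{-p}\xi_jq_j,\qquad \Pi=\text{the law of }1+W\text{ given }1+W\ge0\text{ on }I. \tag{4.1}
$$
For $\tau=1$ these are the coefficient variances of Luo and Luo (2026), without their truncation. We write $\|g\|^2_{W^p_{2,w}}=\sum_{l=0}^p\int|g^{(l)}|^2w\,dx$.

**Theorem 4.3.** *Let $g_0$ be any density with $\|g_0\|_{W^p_{2,w}}\le L_0$. Put*
$$
a_n=\frac{(n\tau)^{2/(2p+1)}}n,\qquad \varepsilon_n^2=\frac{(n\tau^2)^{1/(2p)}}n\int_I(g_0+a_n)^{-1/(2p)}\,w\,dx .
$$
*Under the prior (4.1), the following hold for $n\ge n_0$, with $n_0$ and all constants depending only on $p$ and $L_0$.*

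*(a) If $n^{-1/(2p+2)}\le\tau\le1$, then $R_n\lesssim\varepsilon_n^2+(n\tau^2)^{-1}$.*

*(b) If $n^{-1/(4p+2)}\le\tau\le1$, then $R_n\asymp\varepsilon_n^2$, and $\varepsilon_n$ is the exact rate.*

*In particular, for $\tau=n^{-1/(4p+2)}$, the sequence $n^{-p/(2p+1)}$ is a convergence rate if and only if*
$$
\int_Ig_0^{-1/(2p)}\,w\,dx<\infty .
$$

So the rate is governed by a lifted density $g_0+a_n$, although no lifting is built into the prior.

*Proof.* Keep $\tau$ fixed, and define
$$
a(t)=\frac{(t\tau)^{2/(2p+1)}}t,\qquad \Psi(t)=\pi(t\tau^2)^{1/(2p)}\int_I(g_0+a(t))^{-1/(2p)}w\,dx,
$$
$$
\mathcal L(t)=-\log\mathbb E\big[e^{-t\Delta(1+W)}1\{1+W\ge0\}\big].
$$
The function $\mathcal L$ is concave and nonnegative, and $\mathcal L'=r$. For $K\ge1$ we have $a(t)/K\le a(Kt)\le a(t)$, so
$$
K^{1/(2p)}\Psi(t)\le\Psi(Kt)\le K^{1/p}\Psi(t). \tag{4.2}
$$
In the Appendix we prove that, for all $t\ge c_0n$,
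$$
\mathcal L(t)\lesssim\Psi(t)+\tau^{-2}, \tag{4.3}
$$
$$
\mathcal L(t)\gtrsim\Psi(t)\quad\text{if }\tau^{-2}\le(t\tau^2)^{1/(2p)}. \tag{4.4}
$$
Since $tr(t)\le\mathcal L(t)$, part (a) follows from (4.2), (4.3) and Theorem 3.1.

In case (b), $\tau^{-2}\le(t\tau^2)^{1/(2p)}\lesssim\Psi(t)$ for $t\ge n$, so $\mathcal L\asymp\Psi$ on that range. For a large fixed $K$, concavity and (4.2) give
$$
r(t)\ge\frac{\mathcal L(Kt)-\mathcal L(t)}{Kt}\gtrsim\frac{\Psi(t)}t .
$$
Theorem 3.1 now proves (b). The last assertion follows by monotone convergence. ∎

The scale in (4.1) depends on $p$. Our last result shows that every log-concave prior has this defect: if it is optimal at one smoothness level, it is no faster even at the constant density.

**Theorem 4.4.** *Let $w$ be continuous and positive on some subinterval. Let $\mathcal G^p$ be the set of densities with $g\ge1/2$ and $\|g-1\|_{W^p_{2,w}}\le1$. If a sequence of log-concave priors satisfies $\sup_{g_0\in\mathcal G^p}R_n(g_0)\le Dn^{-2p/(2p+1)}$, then $R_n(1)\gtrsim n^{-2p/(2p+1)}$.*

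*Proof.* Constants may depend on $D,p,w$. Put $\varepsilon=n^{-p/(2p+1)}$, $\delta=\sqrt{6D}\,\varepsilon$ and $\delta_0=\sqrt{6R_n(1)}\le\delta$. Use a small multiple of $\varepsilon^{-1/p}$ disjoint bumps of $w$-mean zero. The Varshamov–Gilbert construction (Tsybakov, 2009, Section 2.6) then gives $g_1,\dots,g_M\in\mathcal G^p$ with
$$
\|g_i-g_j\|_{L_{1,w}}\ge8\delta\quad(i\ne j),\qquad d_H(g_j,1)\le C\varepsilon,\qquad \log M\ge c_1n\varepsilon^2 .
$$

Let $B_0=B(1,\delta_0)$ and $B_j=B(g_j,\delta)$. Let $\nu^j$ and $Z^j$ be as in Definition 2.3, with $t=C_0n$ and the center of $B_j$ as the truth. By (3.1) and Markov's inequality, $\nu^j(B_j)\ge1/2$, so $Z^j\le2\Pi(B_j)$ for $j\ge0$. All the balls lie within distance $C\varepsilon$ of every center. Hence $Z^j\ge e^{-Cn\varepsilon^2}\Pi(B_0)$, and
$$
\nu^0(B_j)\ge e^{-Cn\varepsilon^2}\,\Pi(B_j)/Z^0\ge\tfrac14e^{-2Cn\varepsilon^2}.
$$

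Fix $\lambda\in(0,1)$ with $2C\lambda\le c_1/2$. By log-concavity, each set $(1-\lambda)B_0+\lambda B_j$ has $\nu^0$-measure at least $\frac14e^{-c_1n\varepsilon^2/2}$. For large $n$, two of these $M$ sets must intersect. The $j$th set lies within $L_{1,w}$-distance $2\delta_0+2\lambda\delta$ of $1-\lambda+\lambda g_j$. Therefore $8\lambda\delta\le4\delta_0+4\lambda\delta$, that is, $\delta_0\ge\lambda\delta$. ∎

## 5. Examples

### 5.1 Example 1: densities with zeros

Use (4.1) with $\tau=n^{-1/(4p+2)}$, so that $a_n=n^{-4p^2/(2p+1)^2}$. Suppose that $g_0\in W^p_{2,w}$ is comparable to $|x-x_0|^\kappa$ for an interior point $x_0$. Theorem 4.3 gives
$$
R_n\asymp n^{-2p/(2p+1)}\times\begin{cases}1,&\kappa<2p,\\ \log n,&\kappa=2p,\\ a_n^{1/\kappa-1/(2p)},&\kappa>2p.\end{cases}
$$
If $g_0$ vanishes on an interval, then $R_n\asymp a_n$. Sobolev smoothness alone therefore does not give the rate $n^{-p/(2p+1)}$.

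With the smaller scale $\tau=n^{-1/(2p+2)}$, Theorem 4.3(a) gives $R_n\lesssim n^{-p/(p+1)}$ uniformly over the Sobolev ball. This is the minimax order found by Birgé (1986) for smooth densities without a lower bound.

### 5.2 Example 2: polynomial tails

Let $w(x)=\pi^{-1/2}e^{-x^2}$, and let the Lebesgue density $f_0=g_0w$ be standard Cauchy. Such tails are left outside the theory of Luo and Luo (2026, Section 6). Since $\int x^2f_0\,dx=\infty$, the KL divergence from $g_0$ to every polynomial density is infinite. Every KL neighborhood thus has prior mass zero.

Nevertheless, the posterior converges. Let $u$ be $\sqrt{f_0}$ multiplied by a smooth cutoff at $|x|\asymp T\ge1$. Then
$$
\int(u-\sqrt{f_0})^2dx\lesssim1/T,\qquad \int(u'^2+x^2u^2)\,dx\lesssim T.
$$
The functions $q_j\sqrt w$ form an eigenbasis of $-d^2/dx^2+x^2$, with eigenvalues $2j+1$. Hence $e_k^2\lesssim1/T+T/k$, and $T=\sqrt k$ gives $e_k^2\lesssim k^{-1/2}$. By Corollary 4.2, the uniform prior with $k\asymp n^{2/3}$ has $R_n\lesssim n^{-1/3}$.

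## 6. Discussion

For log-concave priors on the density itself, finding the posterior convergence rate reduces to a deterministic calculation with the prior. Zeros and tails of the truth matter only through the prior mass of Hellinger balls.

Three questions remain. First, our bounds hold in expectation and in probability. We have not proved the exponential bounds on posterior mass that testing arguments give under their additional assumptions. Second, mixtures over truncation levels are generally not log-concave. Theorem 4.4 shows that adaptation requires leaving the log-concave class, and Remark 3.3 shows that some new condition is then needed. Third, we evaluated $r(t)$ exactly only for the Chebyshev weight. For Gaussian Hermite and Laguerre sieves Theorem 3.1 still applies, but an exact evaluation must account for the positivity constraint far in the tails.

## Appendix. Technical Details in the Proof of Theorem 4.3

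Constants here depend on $p$ and $L_0$. We substitute $x=\cos\vartheta$ and regard all functions as even and $2\pi$-periodic. Put $G=g_0\circ\cos$. By the chain rule, $\|G\|_\infty+\|G^{(p)}\|_{L_2[0,\pi]}\le C$. The Cameron–Martin space $\mathbb H$ of $W$ consists of the even periodic Sobolev functions of mean zero, with
$$
\|u\|_{\mathbb H}^2=\frac1{\pi\tau^2}\int_0^\pi(u^{(p)})^2 .
$$

Let $\alpha=p-1/2$, $a=a(t)$ and $h_*=(t\tau)^{-2/(2p+1)}$. Then $a=\tau h_*^\alpha=t\tau^2h_*^{2p}$. Define a local length $\ell\ge h_*$ by
$$
G+a=t\tau^2\ell^{2p}=a(\ell/h_*)^{2p},\qquad\text{so that}\qquad \Psi=\Psi(t)=\int_0^\pi\frac{d\vartheta}{\ell}.
$$
Since $t\tau^2\gtrsim\sqrt t$, we have $\sup\ell\lesssim(t\tau^2)^{-1/(2p)}\to0$ and $\log(1/h_*)\le\log t\lesssim\Psi$. We take $n$ so large that $a\le1$ and $\ell\le1$. For an interval $J$, put
$$
\Psi_J=\int_J1/\ell,\qquad E_J=\tau^{-1}\|G^{(p)}\|_{L_2(J)}.
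$$
Over nonoverlapping subintervals of $[0,\pi]$, $\sum E_J^2\lesssim\tau^{-2}$. Finally, put $\Lambda=\Psi+\tau^{-2}$.

### A.1 Proof of (4.3)

*Step 1: regularizing the local length.* Let $h(\vartheta)=\min_z\{\ell(z)+|\vartheta-z|\}$. This function is even, periodic and 1-Lipschitz, and $h_*\le h\le\ell$. We claim that
$$
N:=\int_0^\pi1/h\lesssim\Lambda. \tag{A.1}
$$

Work on $[0,\pi]$, where by symmetry the minimum may be taken over $z\in[0,\pi]$. For $j\ge1$ with $b_j=2^jh_*\le2$, let $k_j$ count the components of $\{\ell<2b_j\}$ that meet $\{\ell<b_j\}$. Every point of $\{h<b_j\}$ is within $b_j$ of such a component. Hence
$$
N\le\sum_j\frac2{b_j}\big(|\{\ell<2b_j\}|+2b_jk_j\big)\le8\Psi+4\sum_jk_j .
$$

Choose a point with $\ell<b_j$ in each counted component. Taking every $p$th chosen point as an endpoint gives $\lfloor(k_j-1)/p\rfloor$ nonoverlapping intervals $J$. Each contains at least $p$ interior local maxima of $G$ at which $\ell\ge2b_j$. By Rolle's theorem, each of $G',\dots,G^{(p-1)}$ vanishes somewhere in $J$. Repeated integration gives $\operatorname{osc}_JG\le\tau|J|^\alpha E_J$.

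Let $\ell_J=\max_J\ell$. We have $\max_J(G+a)\le2\operatorname{osc}_JG$ and $|J|\le\ell_J\Psi_J$. It follows that
$$
(\ell_J/h_*)^{p+1/2}\le2\Psi_J^\alpha E_J\le2(\Psi_J+E_J^2)^p .
$$
Since $\ell_J/h_*\ge2^{j+1}$, we get $\Psi_J+E_J^2\ge2^j$. Therefore $k_j\le p+C2^{-j}\Lambda$. There are $O(\log t)$ values of $j$, which proves (A.1).

*Step 2: a small ball estimate.* We show that, for some $C_2\ge1$,
$$
\mathbb P(|W|\le C_2\tau h^\alpha\text{ on }[0,\pi])\ge e^{-C\Lambda}. \tag{A.2}
$$
Let $X$ be $(p-1)$-fold integrated Brownian motion, started with independent standard normal values $X^{(l)}(0)$, $l<p$. Its squared Cameron–Martin norm is $\sum_{l<p}u^{(l)}(0)^2+\int_0^\pi(u^{(p)})^2$. On $\mathbb H$ this is at most $C\tau^2\|u\|_{\mathbb H}^2$. So the covariance of $W/\tau$ is dominated by that of $CX$. By Anderson's inequality, it suffices to prove (A.2) for $\tau X$.

Set $\vartheta_0=0$, $d_i=h(\vartheta_i)/2$ and $\vartheta_{i+1}=\vartheta_i+d_i$. On $[\vartheta_i,\vartheta_{i+1}]$ we have $d_i\le h\le3d_i$. Thus $d_{i+1}\ge d_i/2$, and $\pi$ is reached in at most $3N+1$ steps. Call $i$ *good* if $|X^{(l)}(\vartheta_i)|\le d_i^{\alpha-l}$ for all $l<p$. The index $0$ is good with probability at least $ch_*^{p^2}$.

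Condition on the path up to $\vartheta_i$, with $i$ good. On $0\le s\le1$, the process $d_i^{-\alpha}X(\vartheta_i+d_is)$ is a polynomial with bounded coefficients plus an independent integrated Brownian motion started at zero. Its derivatives of orders $0,\dots,p-1$ at $s=1$ form a Gaussian vector with bounded mean and fixed nonsingular covariance. So, with probability at least $c$, this vector lies in $[-2^{-p},2^{-p}]^p$ and the rescaled path is bounded by a large constant. In that event $i+1$ is good, and $|X|\le Ch^\alpha$ on $[\vartheta_i,\vartheta_{i+1}]$. Multiplying these probabilities and using (A.1) proves (A.2).

*Step 3: lifting.* Let $\kappa\ge0$ be smooth and even, supported in $[-1/2,1/2]$ and positive near zero. Put
$$
U(\vartheta)=C_3\tau\int_{\mathbb R}h(z)^{\alpha-1}\kappa\Big(\frac{\vartheta-z}{h(z)}\Big)dz .
$$
On the support of the integrand, $h(z)\asymp h(\vartheta)$. For large $C_3$ we therefore have
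$$
2C_2\tau h^\alpha\le U\lesssim\tau h^\alpha,\qquad |U^{(p)}|\lesssim\tau h^{-1/2}.
$$
In particular $U\ge2a$. The mean $\bar U$ of $U$ is at most $1/2$ for large $n$.

The lifted density $G^*=(1-\bar U)G+U$ satisfies $\|G^*-1\|_{\mathbb H}^2\lesssim\tau^{-2}+N\lesssim\Lambda$. For symmetric sets $S$ and $u\in\mathbb H$, the Cameron–Martin formula gives $\mathbb P(W-u\in S)\ge e^{-\|u\|_{\mathbb H}^2/2}\,\mathbb P(W\in S)$. With (A.2), this shows that
$$
\mathbb P(|1+W-G^*|\le U/2)\ge e^{-C\Lambda}.
$$

On this event $g=1+W\ge a$, and
$$
(\sqrt g-\sqrt G)^2\le\frac{(g-G)^2}{G+a}\lesssim\bar U^2G+\frac{U^2}{G+a}.
$$
Here $U^2/(G+a)\lesssim\tau^2\ell^{2p-1}/(t\tau^2\ell^{2p})=1/(t\ell)$. By Cauchy–Schwarz, also $\bar U^2\lesssim\Psi/t$. Thus $t\Delta(g)\lesssim\Psi$ on the event, and (4.3) follows. ∎

### A.2 Proof of (4.4)

Call an interval $J$ *balanced* if $|J|=\max_J\ell$. We first show that a balanced interval satisfies
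$$
\Psi_J\lesssim1+E_J^2 . \tag{A.3}
$$
Put $\rho=|J|/h_*\ge1$ and $f=(\ell/|J|)^{2p}=(G+a)/(a\rho^{2p})$. On $J$ we have $f\ge\rho^{-2p}$ and $\max f=1$. By Taylor's formula, $f$ is uniformly within $\beta=E_J\rho^{-p}$ of a polynomial $P$ of degree less than $p$.

Remez's inequality states that $\sup_J|P|\le(4|J|/|S|)^{p-1}\sup_S|P|$ for $S\subset J$ of positive measure. It gives $|J\cap\{f\le s\}|\le C|J|(s+\beta)^{1/p}$, the bound being trivial when $s+\beta\ge1/4$. Therefore
$$
\Psi_J=\frac1{|J|}\int_Jf^{-1/(2p)}\le1+C\int_1^\rho(z^{-2p}+\beta)^{1/p}dz\lesssim1+E_J^{1/p},
$$
which proves (A.3).

By continuity, we can cut consecutive balanced intervals from $[0,\pi]$, starting at $0$, for as long as possible. Suppose that there are $M$ of them. The remainder is contained in one further balanced interval ending at $\pi$. Under the assumption in (4.4), $M\gtrsim(t\tau^2)^{1/(2p)}\ge\tau^{-2}$. Summing (A.3) thus gives $\Psi\lesssim M$.

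In the interior of each of the $M$ intervals, place a rescaled copy $u_J$ of a fixed smooth bump of integral zero. Extend it evenly and periodically, and normalize it in $\mathbb H$. These functions are orthonormal in $\mathbb H$. They satisfy $\int_Ju_J^2\asymp\tau^2|J|^{2p}$ and $|u_J|\lesssim\tau|J|^\alpha=a\rho^\alpha$. On $J$ we therefore have $G+|u_J|\lesssim a\rho^{2p}=t\tau^2|J|^{2p}$, and so
$$
t\int_J\frac{u_J^2}{G+|u_J|}\ge c. \tag{A.4}
$$

Write $W=\sum_J\zeta_Ju_J+W'$, where the $\zeta_J$ are independent standard normal variables, independent of $W'$. Condition on $W'$, and let
$$
\Phi_J(\zeta)=\frac t\pi\int_J\big(\sqrt{1+W'+\zeta u_J}-\sqrt G\big)^2,
$$
with value $+\infty$ if nonnegativity fails on $J$. If $|\zeta-\zeta'|\ge1$, then at each point one of the two corresponding functions differs from $G$ by at least $|u_J|/2$. By (2.1) and (A.4), $\Phi_J(\zeta)+\Phi_J(\zeta')\ge2c_2$ for some $c_2>0$.

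Hence $\{\Phi_J<c_2\}$ has diameter at most one, and $\mathbb E[e^{-\Phi_J(\zeta_J)}\mid W']\le e^{-c}$. By independence, $e^{-\mathcal L(t)}\le e^{-cM}$. Since $M\gtrsim\Psi$, this proves (4.4). ∎
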